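# Shared-Edge Decoys: Hiding a Sparse Block Model from Every Detector at a Cost Independent of the Number of Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

Community structure deception asks how many edges must be added to a network so that no detector finds its communities. We study this question in the symmetric sparse block model with $n\to\infty$ vertices and fixed parameters: $L$ communities, inner degree $d>1$ and background degree $b$. We prove that $(d(d-1)/2+\varepsilon)n$ added edges make weak recovery impossible, for every $L$ and $b$, even against an unbounded detector that knows the method. Uniformly random edges need $\Omega(L^{1-2/d})n$ additions when $d>2$. We also prove that every method needs at least $(d^2/4-d/2-o_L(1))n$ additions as $L\to\infty$. With many communities and large $d$, our bound is therefore optimal up to a factor approaching 2. The construction plants arbitrarily many decoy partitions that reuse one another's edges and the true ones. An $O(n\log n)$-time version reduces every detector's advantage to any fixed $\delta>0$ within the same budget.

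## 1 Introduction

A published social graph discloses who belongs with whom. Liu, Liu, Zhang, Zhu and Li [14] formulated the *community structure deception* (CSD) problem in response: add a bounded number of edges so that the whole partition is hidden, whichever detector is used. Their algorithm REM minimizes a residual entropy and is tested against six detectors. It remains to determine what a guarantee against *all* detectors costs.

Suppose there are $L$ communities, and each user has about $d$ edges inside their own community on top of a uniform background. The obvious deceptors are expensive. Equalizing all edge densities costs $(L-1)d/2$ edges per user. Planting $K-1$ decoy partitions, each with its own edges, costs $(K-1)d/2$, and a detector can still guess the true one with probability $1/K$. The number of random edges needed also grows with $L$ [2]. It thus appears that complete deception must become arbitrarily costly as communities multiply.

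We show that it does not. Our results concern the symmetric sparse block model with $L,d,b$ fixed, $d>1$ and $n\to\infty$. The *price* is the least number of added edges per vertex that leaves every detector asymptotically no better than chance.

**(1)** The price is at most $d(d-1)/2$ for all $L$ and $b$ (Theorem 1). When $L$ is large relative to the budget, the same deceptor keeps the posterior probability of every individual same-community query below $3/d$, with high probability. We do not claim that this deceptor is efficient.

**(2)** For every fixed $\delta>0$, an $O(n\log n)$-time algorithm brings every detector's advantage down to $\delta$. Its budget is the same and does not depend on $\delta$ (Theorem 2).

**(3)** The quadratic order is necessary (Theorem 3). For $L>e(b+d)/2$,

$$\Big(1-\frac{\log(e(b+d)/2)}{\log L}\Big)\frac{d^2}{4}-\frac d2\;\le\;\operatorname{price}(L,d,b)\;\le\;\frac{d^2}{2}-\frac d2. \tag{1}$$

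**(4)** For $d>2$, the random baseline RAN of [14] needs $\Omega(L^{1-2/d})$ edges per vertex (Theorem 4). Careful deception thus beats random deception by an unbounded factor.

The idea is to let each decoy borrow a fraction $p$ of the true edges. If $pd<1$, the borrowed edges form small components, and the decoy can color these at random without disclosing the true partition. Each released edge can then serve a fraction $p$ of all decoys, so the cost stays bounded however many there are.

**Related work.** Deceptors such as those in [7, 14, 16, 22] are evaluated against chosen detectors. In the block model, efficient recovery is possible above the Kesten–Stigum (KS) bound, which is $d^2>b+d$ in our notation [1]. It is conjectured to be hard below that bound [4]. With many communities, unbounded detectors go far below it [2]. When $L$ grows with $n$, they succeed for $d>14$ and any constant $b$, and fail for $d<1$ by a percolation argument [3]. The upper bounds on the price that follow from [2] grow with $L$. Recovery under corrupted edges is studied in [5, 10, 15], and monotone changes can shift the two-community threshold [18].

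The closest work is on a semi-random model with one good community, in which edges that avoid this community are arbitrary. Steinhardt, Charikar and Valiant [21] recover it within a logarithmic factor of the KS bound and conjecture that this is tight. Steinhardt [20] proves a nearly matching lower bound for cliques. He builds a symmetric family of decoys and bounds a divergence, and we follow that plan. His cliques share no edges, and their number is limited by the density of the graph. Sharing edges is what removes this limit here. Our model counts the added edges and lets them touch every community, so we do not settle the conjecture of [21].

We also borrow several tools. Lemma 2 is a form of the Edwards–Sokal coupling [6]. Lemma 3 uses Marton's sequential coupling [17]; see [8] for couplings of block models. Short cycles enter our likelihood ratio as they do in [19]. Theorem 3 is a posterior version of the pigeonhole argument of [21], and Lemma 6 is a first-moment bound in the style of [2].

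## 2 Problem Formulation

Fix an integer $L\ge2$ and reals $d>1$ and $b\ge0$. Let $V=\{1,\dots,n\}$. Logarithms are natural, and "whp" means with probability tending to 1. A *coloring* is a map $\sigma:V\to\mathbb Z_L$. Its classes $X_l$ form a partition $\mathcal P(\sigma)$. As in [14], a partition is also viewed as an equivalence relation, that is, a set of ordered pairs.

**Definition 1.** *In the* block model, *$\sigma$ is a uniform coloring. The inner multigraph $F$ has $\mathrm{Poisson}(Ld/n)$ edges on each pair with $\sigma_u=\sigma_v$. The background multigraph $B$ has $\mathrm{Poisson}(b/n)$ edges on each pair. All counts are independent given $\sigma$. The network $G$ is the simple graph underlying $B\cup F$.*

This law is within total variation $o(1)$ of the usual model with edge probabilities $(b+Ld)/n$ and $b/n$.

A *deceptor* is a randomized map from $(G,\sigma)$ to a set $E'$ of non-edges. It releases $G'=G\oplus E'$, the graph with these edges added. A *detector* $\mathscr F$ is any randomized map from graphs to partitions. It may depend on the parameters and on the deceptor, but not on the deceptor's coins.

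**Definition 2.** *The* advantage *of a partition $\mathcal P'$ is*

$$A(\sigma,\mathcal P')=\frac{L\,|\mathcal P(\sigma)\cap\mathcal P'|-|\mathcal P'|}{n^2}=\frac L{n^2}\sum_{C\in\mathcal P'}\sum_{l}\Big(|C\cap X_l|-\frac{|C|}L\Big)^2 .$$

*A sequence of deceptors* nullifies *if $\sup_{\mathscr F}\mathbb E\,A(\sigma,\mathscr F(G'))\to0$.*

We have $0\le A\le L$, and the true partition has advantage $1-1/L+o(1)$ whp. Nullification says that weak recovery is impossible. It covers the three narratives of [14]. Suppose that $A\to0$, and put $x=|\mathcal P'|/n^2$.

**Partition similarity.** The Jaccard index is $x/(1+(L-1)x)+o(1)\le1/L+o(1)$. A blind guess with the same part sizes gets the same value.

**Mutual information.** Parts of size at least $\eta n$ contribute at most $A/\eta$ to the mutual information, by the $\chi^2$ bound on relative entropy. If the other parts hold a fraction $s$ of the vertices, they contribute at most $s\log L$, while $\mathcal P'$ has entropy at least $s\log(1/\eta)$. As $\eta>0$ is arbitrary, the normalized mutual information tends to 0.

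**Query accuracy.** The recall is $x+o(1)$, again that of a blind guess.

**Definition 3.** *The* cost *of a sequence of deceptors is $\limsup_n\mathbb E|E'|/n$. The* price, *$\operatorname{price}(L,d,b)$, is the infimum of the costs of nullifying sequences.*

## 3 SED: Shared-Edge Decoys for CSD

We first describe a random graph with $K$ equally plausible community structures. We then show that the given network can be embedded as one of them.

A *mark law* with parameter $p$ is a permutation-invariant distribution $q$ on subsets $I\subseteq[K]$ such that $\Pr(1\in I)=p$ and $\Pr(1,2\in I)\le p^2$. We use two. The *uniform* law chooses a subset of size exactly $pK$. The *binomial* law includes each index independently with probability $p$.

**Definition 4.** *In the* decoy model $\mathbb P$, *the colorings $\sigma^1,\dots,\sigma^K$ are independent and uniform. Given these, each pair $uv$ independently receives, for each nonempty $I\subseteq[K]$, a Poisson number of edges with mark $I$. Its mean is*

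$$r_I(uv)=\frac{d\,q(I)}{pn}\prod_{j\in I}L\,\mathbf 1[\sigma^j_u=\sigma^j_v].$$

*Let $U$ be the multigraph of all these edges. Let $F^i$ consist of those whose mark contains $i$.*

Each factor in the product has mean 1. Hence

$$\mathbb E|U|\le \frac{dn}{2p}, \tag{2}$$

whatever the values of $K$ and $L$. The model is invariant under permutations of $[K]$, and this is what protects the true coloring.

**Lemma 1.** *Let $\sigma^1,\dots,\sigma^K$ be independent uniform colorings. Let $H$ be a random graph such that $(H,\sigma^i)$ has the same law for all $i$. Then every detector satisfies $\mathbb E\,A(\sigma^1,\mathscr F(H))\le 1/K+L^2/\sqrt n$.*

*Proof.* Let $Z$ be the matrix with rows $u\in V$, columns $(i,l)$ and entries $\mathbf 1[\sigma^i_u=l]-1/L$. Put $\Gamma=Z^\top Z/n$. The matrix $\mathbb E\Gamma$ is block diagonal with operator norm $1/L$. Each entry of $\Gamma$ has variance at most $1/n$, so the Frobenius bound gives $\mathbb E\|\Gamma\|\le1/L+KL/\sqrt n$. For every partition $\mathcal P'$,

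$$\sum_{i=1}^K A(\sigma^i,\mathcal P')=\frac L{n^2}\sum_{C\in\mathcal P'}\|Z^\top\mathbf 1_C\|^2\le L\|\Gamma\|.$$

When $\mathcal P'=\mathscr F(H)$, the $K$ terms have the same expectation. $\square$

The difficulty is that $(\sigma^1,F^1)$ does not have the law of $(\sigma,F)$, because the other colorings leave traces in it. We now measure these traces.

For $j\ge2$, let $\omega^j$ be the multigraph on $V$ with edge set $F^1\cap F^j$. Its cycle rank is $|\omega^j|-n+\operatorname{comp}(\omega^j)$, where $\operatorname{comp}$ counts components. Let $\operatorname{cyc}$ be the sum of these ranks over $j\ge 2$. Two parallel edges count as a cycle. Write

$$Y=(\sigma^1,\ F^1\text{ with its marks}),\qquad W=(Y,\sigma^2,\dots,\sigma^K).$$

**Definition 5.** *Under the* reference law $\mathbb Q$ *of $W$, the pair $(\sigma^1,F^1)$ is distributed as $(\sigma,F)$ in the block model. Its edges receive independent marks from $q(\,\cdot\mid1\in I)$. For each $j\ge2$, each component of $\omega^j$ then receives an independent uniform color, which defines $\sigma^j$.*

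Under $\mathbb Q$, edges with mark $I\ni1$ appear on each pair inside a community at rate $\rho(I)=Ld\,q(I)/(pn)$.

**Lemma 2.** *For the laws of $W$,*

$$\frac{d\mathbb P}{d\mathbb Q}=L^{\operatorname{cyc}}e^{-\Delta},\qquad \Delta=\sum_{uv}\Big(\sum_{I\ni1}r_I(uv)-\frac{Ld}{n}\mathbf 1[\sigma^1_u=\sigma^1_v]\Big). \tag{3}$$

*If $pd<1$ and all marks have size at most $h$, then*

$$\mathcal D:=D_{\mathrm{KL}}(\mathbb P\,\|\,\mathbb Q)\le\frac{K L^h\log L}{1-pd}.$$

*Proof.* Under both laws, edges lie inside classes of $\sigma^1$, and each $\sigma^j$ is constant on the components of $\omega^j$. On such configurations, an edge with mark $I$ has rate $L^{|I|-1}\rho(I)$ under $\mathbb P$ and rate $\rho(I)$ under $\mathbb Q$. The edges therefore contribute $\prod_{j\ge2}L^{|\omega^j|}$ to the ratio. The colorings contribute $\prod_{j\ge2}L^{-n+\operatorname{comp}(\omega^j)}$. The Poisson normalizations contribute $e^{-\Delta}$. This proves (3).

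Since $\mathbb E_{\mathbb P}\Delta=0$, we have $\mathcal D=\log L\cdot\mathbb E_{\mathbb P}\operatorname{cyc}$. The cycle rank of $\omega^j$ is at most its number of cycles, which we now count.

Fix distinct vertices $u_1,\dots,u_k$ with $k\ge2$, put $u_{k+1}=u_1$, and fix marks $I_1,\dots,I_k$. For each index $i$,

$$\mathbb E\prod_{t:\,i\in I_t}L\,\mathbf 1[\sigma^i_{u_t}=\sigma^i_{u_{t+1}}]=\begin{cases}L&\text{if } i\in I_1\cap\dots\cap I_k,\\ 1&\text{otherwise,}\end{cases}$$

because a proper subset of a cycle is a forest. At most $h$ indices fall in the first case. The marks that contain $\{1,j\}$ have total $q$-mass at most $p^2$. So the expected number of $k$-cycles in $\omega^j$ is at most

$$\frac{n^k}{2k}\Big(\frac d{pn}\Big)^kp^{2k}L^h\le L^h(pd)^k.$$

Sum over $k$ and $j$. $\square$

A small divergence lets us repair the law of $F^1$ with few edges. Write $\bar F$ for the simple graph underlying a multigraph $F$.

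**Lemma 3.** *There is a randomized map from $(\sigma^1,\bar F^1)$ to a simple graph $\tilde F^1$ with the following properties under $\mathbb P$. The pair $(\sigma^1,\tilde F^1)$ has exactly the block-model law of $(\sigma,\bar F)$, and*

$$\mathbb E|\tilde F^1\setminus\bar F^1|\le\sqrt{dn\mathcal D}.$$

*Proof.* Given $\sigma^1$, list the pairs inside communities as $e_1,\dots,e_N$. Let $x_t$ be the probability that $e_t\in\bar F^1$, given $\sigma^1$ and the status of the earlier pairs. Put $y=1-e^{-Ld/n}$.

Take independent uniform variables $\xi_t\in[0,1]$. Put $e_t$ in $\bar F^1$ if $\xi_t\le x_t$, and in $\tilde F^1$ if $\xi_t\le y$. Both graphs have the required laws. The map is the conditional law of $\tilde F^1$ given $(\sigma^1,\bar F^1)$.

Let $\operatorname{kl}$ denote Bernoulli relative entropy. The chain rule and data processing give $\mathbb E\sum_t\operatorname{kl}(x_t\|y)\le\mathcal D$. For $x\le y$ we have $\operatorname{kl}(x\|y)\ge(y-x)^2/(2y)$, since the second derivative in $x$ is at least $1/y$ on $(0,y]$. By Cauchy–Schwarz,

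$$\mathbb E|\tilde F^1\setminus\bar F^1|=\mathbb E\sum_t(y-x_t)_+\le\sqrt{2y\,\mathbb EN\cdot\mathcal D}\le\sqrt{dn\mathcal D}.\qquad\square$$

**Theorem 1.** *Let $L\ge2$, $d>1$, $b\ge0$ and $c>d(d-1)/2$. Put $p_0=d/(d+2c)$, so that $p_0<1/d$. There is a sequence of deceptors of cost at most $c$ such that*

$$\sup_{\mathscr F}\mathbb E\,A(\sigma,\mathscr F(G'))=O(1/\log n).$$

*In particular, $\operatorname{price}(L,d,b)\le d(d-1)/2$. If $L\ge p_0^{-4}$, the same deceptors satisfy, whp,*

$$\max_{u\ne v}\Pr(\sigma_u=\sigma_v\mid G')\le3p_0+o(1). \tag{5}$$

*Proof.* Put

$$h=\Big\lfloor\frac{8\log n}{9\log L}\Big\rfloor,\qquad K=\lceil h/p_0\rceil,\qquad p=h/K.$$

Then $p\le p_0$ and $p\to p_0$. Take the decoy model with the uniform mark law. Lemma 2 gives $\mathcal D=O(n^{8/9}\log n)$.

Apply the map of Lemma 3 independently to each $(\sigma^i,\bar F^i)$ to obtain $\tilde F^i$. Draw an independent background $B$. Let $H$ be the simple graph underlying

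$$B\cup U\cup\tilde F^1\cup\dots\cup\tilde F^K,$$

and let $G^1$ be the simple graph underlying $B\cup\tilde F^1$. Then $G^1\subseteq H$, and $(\sigma^1,G^1)$ has exactly the block-model law.

On input $(G,\sigma)$, the deceptor samples $H$ conditionally on $(G^1,\sigma^1)=(G,\sigma)$ and releases it. Thus $(G',\sigma)$ has the law of $(H,\sigma^1)$. The construction is symmetric in the $K$ indices, so Lemma 1 gives the bound on the advantage.

For the cost, observe that

$$|H\setminus G^1|\le|U|+\sum_i|\tilde F^i\setminus\bar F^i|-|\tilde F^1|.$$

By (2) and Lemma 3, the expectation is at most

$$\frac{dn}{2p}+K\sqrt{dn\mathcal D}-\frac{dn}2+O(1)=cn+o(n).$$

Finally, suppose $L\ge p_0^{-4}$. Let $f_{uv}$ be the fraction of indices $i$ with $\sigma^i_u=\sigma^i_v$. By symmetry,

$$\Pr(\sigma^1_u=\sigma^1_v\mid H)=\mathbb E[f_{uv}\mid H].$$

The variable $Kf_{uv}$ is binomial with parameters $K$ and $1/L$. Using $p_0L\ge L^{3/4}$ and $p_0K\ge h$, the Chernoff bound gives

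$$\Pr\Big(\max_{u\ne v}f_{uv}>3p_0\Big)\le n^2\Big(\frac e{3p_0L}\Big)^{3p_0K}\le n^2L^{-9h/4}(e/3)^{3h}\le L^{9/4}(e/3)^{3h}\to0.$$

The conditional probability of this event given $H$ therefore tends to 0 in probability. This proves the bound on the posteriors. $\square$

The guarantee survives a little background knowledge. Side information with $m$ possible values multiplies the best advantage by at most $m$, because a detector can guess the value and $A\ge0$. So the colors of $o(\log\log n)$ adaptively chosen users do not help.

The deceptor of Theorem 1 samples from conditional laws that we do not know how to compute. For fixed $K$ there is an explicit alternative. From now on in this section, use the binomial mark law with $K$ fixed and $pd<1$.

Let $\mathcal A$ be the set of $a\in\mathbb Z_L^K$ for which $J(a)=\{j\ge2:a_j\ne0\}$ is nonempty. With $\zeta=e^{2\pi\mathrm i/L}$, put

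$$w_a=p^{|J(a)|},\qquad S_a=\frac1{\sqrt n}\sum_{u}\zeta^{\sum_ja_j\sigma^j_u},\qquad\Phi=\frac d2\sum_{a\in\mathcal A}w_a|S_a|^2\ \ge0 .$$

We have

$$\sum_{I\ni1}r_I(uv)=\frac{Ld}n\mathbf 1[\sigma^1_u=\sigma^1_v]\prod_{j\ge2}\big(1-p+pL\,\mathbf 1[\sigma^j_u=\sigma^j_v]\big).$$

Expanding $L\,\mathbf 1[x=y]=\sum_{m\in\mathbb Z_L}\zeta^{m(x-y)}$ and summing over pairs gives

$$\Delta=\Phi-\frac d2\sum_{a\in\mathcal A}w_a. \tag{4}$$

By (3), $\mathbb P$ differs from $\mathbb Q$ in two ways. It favors cycles that lie in some $\omega^j$, and it favors colorings with small $\Phi$. Algorithm 1 reproduces both effects.

---

**Algorithm 1: An efficient SED deceptor**

**Input:** $G$, $\sigma$, and parameters $c,p,K,g$.
**Output:** A set $E'$ of at most $cn$ non-edges.

1. Sample $(B,F)$ given $(G,\sigma)$, and set $\sigma^1=\sigma$. Mark each edge of $F$ with index 1, and independently with each $j\ge2$ with probability $p$.
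2. For each $2\le k\le g$, each sequence $u_1,\dots,u_k$ of distinct vertices in one community, and each sequence of marks $I_1,\dots,I_k\ni1$, add a Poisson number of copies of this marked cycle, with mean
$$\frac{L^{|I_1\cap\dots\cap I_k|-1}-1}{2k}\prod_{t=1}^k\rho(I_t).$$
Let $F^1$ be $F$ together with these cycles.
3. For each $j\ge2$, color the components of $\omega^j$ independently and uniformly to get $\sigma^j$. Accept the colorings with probability $e^{-\Phi}$. Repeat until acceptance, at most $\lceil\log n\rceil$ times.
4. For each nonempty $I\not\ni1$ and each pair $uv$, add $\mathrm{Poisson}(r_I(uv))$ edges.
5. If line 3 fails, or lines 2 and 4 create more than $cn$ edges, return $\emptyset$. Otherwise return the non-edges of $G$ that received an edge.

---

The analysis uses three standard facts about Erdős–Rényi graphs of bounded mean degree $\lambda$, which also hold with Poisson multiplicities and independent edge marks [9, 12].

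- They converge locally in probability to the $\mathrm{Poisson}(\lambda)$ branching tree.
- If $\lambda<1$, component sizes have exponential tails and are all $O(\log n)$ whp.
- Cycles of bounded length are vertex-disjoint whp. Their counts converge to independent Poisson variables, with mean $\lambda^k/(2k)$ for length $k$.

We also use a special case of Janson's theorem [11, Theorem 2]. A sum of $n$ uniformly bounded variables is asymptotically normal if its variance is $\Omega(n)$ and it has a dependency graph of maximum degree $O(\log n)$.

**Lemma 4.** *In $\mathbb Q$-probability,*

$$\mathbb E_{\mathbb Q}[e^{-\Phi}\mid Y]\to\prod_{a\in\mathcal A}(1-dw_a)^{1/2}.$$

*Proof.* Condition on $Y$. Each $S_a$ has mean 0. For $j\ge2$, the expectation of $\zeta^{a_j\sigma^j_u-a'_j\sigma^j_v}$ is 1 if $a_j=a'_j=0$. It is also 1 if $a_j=a_j'$ and $u,v$ share a component of $\omega^j$. Otherwise it is 0.

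Hence $\mathbb E[S_a\overline{S_{a'}}\mid Y]=0$ unless $a_j=a'_j$ for all $j\ge2$. In that case it equals

$$\frac1n\sum_u\zeta^{(a_1-a_1')\sigma^1_u}N_{J(a)}(u),$$

where $N_J(u)$ counts the vertices that share a component with $u$ in every $\omega^j$, $j\in J$.

Inside each community, $\omega^j$ has mean degree $pd+o(1)<1$. On the limiting tree, $N_J(u)$ is the size of the cluster of edges whose marks contain $J$. Its mean is $1/(1-dp^{|J|})$. Local convergence and the exponential tails show that the average of $N_J$ over each community converges to this mean. Therefore, in probability,

$$\mathbb E[S_a\overline{S_{a'}}\mid Y]\to\mathbf 1[a=a']\,v_a,\qquad v_a=\frac1{1-dw_a}.$$

Join two vertices if they share a component in some $\omega^j$. This is a dependency graph for the summands of the $S_a$, and its maximum degree is $O(\log n)$ whp. Apply Janson's theorem to real linear combinations of the real and imaginary parts; those with vanishing variance tend to 0. We find that $(S_a)$ converges conditionally to a centered Gaussian family with the covariances above and with $S_{-a}=\overline{S_a}$.

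In the limit, $S_a$ is a real Gaussian if $a=-a$ and a circular complex Gaussian otherwise. Different sets $\{a,-a\}$ are independent. Since $e^{-\Phi}$ is bounded and continuous, its expectation converges to

$$\prod_a(1+dw_av_a)^{-1/2}=\prod_a(1-dw_a)^{1/2}.\qquad\square$$

For $k\ge2$ define

$$\nu_k=\frac1{2k}\sum_{a\in\mathcal A}(dw_a)^k=\frac{Ld^k}{2k}\Big(\big(1+(L-1)p^k\big)^{K-1}-1\Big),\qquad\nu=\sum_{k\ge2}\nu_k .$$

The series converges because $dw_a\le pd<1$.

**Lemma 5.** *Lines 1–3 can be coupled with $W\sim\mathbb P$ so that they succeed and produce $W$ with probability at least $1-\sum_{k>g}\nu_k-o(1)$.*

*Proof.* Let $R$ be the density of $Y$ under $\mathbb P$ with respect to $\mathbb Q$. We have $x/2+\frac12\log(1-x)=-\sum_{k\ge2}x^k/(2k)$. So (3), (4) and Lemma 4 give

$$R=L^{\operatorname{cyc}}\big(e^{-\nu}+o(1)\big),$$

where the error tends to 0 in $\mathbb Q$-probability.

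Let $R'$ be the density of $Y$ after line 2 with respect to $\mathbb Q$. Call a cycle $C$ of $F^1$ *short* if its length is at most $g$. Let $s(C)$ count the indices $j\ge2$ with $C\subseteq\omega^j$.

Given $\sigma^1$, line 1 produces the Poisson process of marked edges prescribed by $\mathbb Q$. Line 2 adds marked cycles whose intensity is $L^{s(C)}-1$ times their intensity in that process. The multivariate Mecke formula [13, Theorem 4.4] expresses the expected sum over tuples of distinct points of a Poisson process as an integral over added points. Applying it to each possible number of added cycles yields

$$R'=e^{-\nu'}\sum_{\mathcal C}\prod_{C\in\mathcal C}\big(L^{s(C)}-1\big).$$

Here $\mathcal C$ ranges over families of edge-disjoint short cycles, including the empty family. The quantity $\nu'$ is the expected number of added cycles given $\sigma^1$. It tends to $\nu_2+\dots+\nu_g\le\nu$ in probability.

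Let $\mathcal E$ be the event that the short cycles are vertex-disjoint and $\mathbb E_{\mathbb Q}[e^{-\Phi}\mid Y]$ is at least half its limit. Then $\mathbb Q(\mathcal E)\to1$. Put $s=\sum_{C\text{ short}}s(C)$. On $\mathcal E$ we have $R'=e^{-\nu'}L^s$ and $\operatorname{cyc}\ge s$. Hence

$$\min(R,R')\ge\big(e^{-\nu}-o(1)\big)L^s\quad\text{on }\mathcal E .$$

Under $\mathbb Q$, the numbers of $k$-cycles converge to independent Poisson variables with means $Ld^k/(2k)$. Disjoint cycles have independent values $s(C)$, binomial with parameters $K-1$ and $p^k$. So $L^s$ converges in law to a variable with mean $\exp(\nu_2+\dots+\nu_g)$. Fatou's lemma gives

$$\liminf_n\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E}\min(R,R')\big]\ge\exp\Big(-\sum_{k>g}\nu_k\Big)\ge1-\sum_{k>g}\nu_k .$$

The two versions of $Y$ can therefore be coupled to agree and lie in $\mathcal E$ with the stated probability.

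On $\mathcal E$, line 3 accepts with probability $1-o(1)$. The accepted colorings have density proportional to $e^{-\Phi}$ with respect to $\mathbb Q(\cdot\mid Y)$. By (3) and (4), this is exactly their law under $\mathbb P(\cdot\mid Y)$. $\square$

**Theorem 2.** *Fix $L\ge2$, $d>1$, $b\ge0$, $c>d(d-1)/2$ and $\delta>0$. For suitable constants $p,K,g$, Algorithm 1 adds at most $cn$ edges and satisfies*

$$\limsup_n\,\sup_{\mathscr F}\mathbb E\,A(\sigma,\mathscr F(G'))\le\delta .$$

*It runs in expected time $O(n\log n)$, with unit-cost arithmetic and sampling. The implied constant depends on the fixed parameters, including $\delta$.*

*Proof.* Choose $p<1/d$ with $d(1/p-1)/2<c$. Take $K\ge2/\delta$, and then $g$ with $L\sum_{k>g}\nu_k\le\delta/2$.

Given $W$, line 4 samples the remaining edges of the decoy model exactly. Under $\mathbb P$, the law of large numbers shows that their number is at most $(d(1/p-1)/2+o(1))n$ whp. Line 2 adds $O(1)$ edges in expectation. The background is independent of $W$ and of the edges of line 4.

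By Lemma 5, $(G',\sigma)$ is therefore within total variation $\sum_{k>g}\nu_k+o(1)$ of $(H,\sigma^1)$. Here $H$ is the simple graph underlying $B\cup U$ in the decoy model. Lemma 1 and $0\le A\le L$ give the bound $1/K+\delta/2+o(1)$.

Line 1 and each trial in line 3 take linear expected time. For lines 2 and 4, first draw the total number of objects and stop if the budget is exceeded. Then draw each object's marks and vertices. In line 4, the vertices are drawn from the classes on which $(\sigma^j)_{j\in I}$ is constant. Both lines take $O(n)$ expected time. $\square$

## 4 Optimality and Comparison

**Method.** Given the released graph $G'$, let $(\tau,G^*)$ be a conditionally independent copy of $(\sigma,G)$. Outputting $\mathcal P(\tau)$ is a legitimate detector, and $\tau$ is a uniform coloring. Call $\tau$ *$\eta$-transverse* to $\sigma$ if every class of $\tau$ meets every class of $\sigma$ in at most $(1+\eta)n/L^2$ vertices. Definition 2 gives:

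> (T) If the deceptors nullify, then for every $\eta>0$ the copy $\tau$ is $\eta$-transverse to $\sigma$ whp.

Transverse colorings keep few true edges monochromatic.

**Lemma 6.** *Let $\mu=(b+d)/(2L)$, and let $\kappa>0$ satisfy $\kappa\log(\kappa/(e\mu))\ge\log L$. There is $\eta>0$ such that, whp, every coloring $\eta$-transverse to $\sigma$ has fewer than $\kappa n$ monochromatic edges in $G$.*

*Proof.* Fix $\sigma$ and an $\eta$-transverse coloring. Its number of monochromatic edges in $B\cup F$ is Poisson with mean at most $\mu'n$, where $\mu'=(1+\eta)^2\mu$. The hypothesis implies $\kappa>e\mu$. For small $\eta$, the probability of at least $\kappa n$ such edges is therefore at most

$$\exp\big(-n[\kappa\log(\kappa/(e\mu'))+\mu']\big).$$

The bracket is at least $\log L+\mu$ at $\eta=0$, so it exceeds $\log L$ for small $\eta$. Take a union bound over the $L^n$ colorings. $\square$

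**Theorem 3.** *Let $d>1$, $b\ge0$ and $L>e(b+d)/2$. Put $\theta=1-\log(e(b+d)/2)/\log L$. Then*

$$\operatorname{price}(L,d,b)\ge\frac{\theta d^2}4-\frac d2 .$$

*Proof.* We have $0<\theta<1$. The value $\kappa=1/\theta$ satisfies the hypothesis of Lemma 6, since

$$\kappa\log\frac{\kappa}{e\mu}\ge\kappa\log\frac{2L}{e(b+d)}=\log L.$$

Put $M=\theta d/2$. The claim is trivial if $M\le1$, so assume $M>1$.

Consider a nullifying sequence. For each edge $e$ of $G'$, define

$$t_e=\Pr(e\in G\mid G'),\qquad s_e=\Pr(e\in G\text{ and }e\text{ is monochromatic under }\sigma\mid G').$$

Then $0\le s_e\le t_e\le1$, and

$$\mathbb E\sum_e(1-t_e)=\mathbb E|E'|,\qquad\mathbb E\sum_es_e\ge\frac{dn}2-O(1).$$

By conditional independence, $\mathbb E\sum_es_et_e$ is the expected number of edges of $G\cap G^*$ that are monochromatic under $\tau$. The number of edges of $G$, divided by $n$, is bounded in $L^2$. So (T) and Lemma 6 give

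$$\mathbb E\sum_es_et_e\le(\kappa+o(1))n.$$

For $0\le s\le t\le1$ we have

$$1-t\ge s\,(2M-1-M^2t).$$

This is clear if the last factor is negative. Otherwise the right side is at most $t(2M-1-M^2t)=1-t-(1-Mt)^2$. Summing over $e$ and using $M\kappa=d/2$, we obtain

$$\frac{\mathbb E|E'|}n\ge(2M-1)\frac d2-M^2\kappa-o(1)=\frac{\theta d^2}4-\frac d2-o(1).\qquad\square$$

Theorems 1 and 3 prove (1). For $d>2$, the ratio of the two sides tends to $2(d-1)/(d-2)$ as $L\to\infty$.

**Comparison with RAN.** The baseline RAN adds uniformly random non-edges.

**Theorem 4.** *If adding $\lfloor cn\rfloor$ uniformly random non-edges nullifies, then*

$$b+d+2c\ge(d/e)L^{1-2/d}.$$

*Proof.* Suppose not. For small $\varepsilon>0$, the value $\kappa=d/2-\varepsilon$ then satisfies the hypothesis of Lemma 6 with background degree $b'=b+2c+\varepsilon$. Whp, the extra background covers more than $cn$ non-edges of $G$, and given their number these form a uniformly random set. So $G'$ can be coupled to lie whp inside a block model with background $b'$ and the same $\sigma$.

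By (T) and Lemma 6, $\tau$ has fewer than $\kappa n$ monochromatic edges in $G'$ whp. But $(\tau,G')$ has the law of $(\sigma,G')$, so it has at least $(d/2-o(1))n$ such edges whp. This is a contradiction. $\square$

**The Kesten–Stigum bound.** Take $b=0$, and let $D=d+2c$ be the average degree allowed for the released graph. If the added edges are uniformly random, efficient recovery is known for $D<d^2$ [1]. If $d>2$, unrestricted recovery continues until $D$ has order at least $L^{1-2/d}$. If the edges are chosen by a deceptor, Theorems 1 and 3 place the *information-theoretic* threshold between $\theta d^2/2$ and $d^2$. With many communities, the conjectured computational barrier thus becomes an unconditional one, and it is tight up to a factor $2/\theta$.

**Residual entropy.** By equation (8) of [14], the residual entropy $\mathcal H(G')-\mathcal H_{\mathcal P}(G')$ depends only on the numbers of edges within and between communities. In the decoy model, edges whose marks omit index 1 fall on pairs of true communities in asymptotically the same proportions as uniformly random edges. They therefore lower the residual entropy by the same amount as equally many edges of RAN, up to $o(1)$. Theorems 2 and 4 show that the two releases can nevertheless differ in what they disclose. Residual entropy alone does not measure this.

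## 5 Conclusions and Future Work

In the symmetric sparse block model, complete deception costs at most $d(d-1)/2$ edges per vertex, however many communities there are. For large $d$ and many communities, no deceptor improves on this by more than a factor of about 2. The saving over random edges comes from decoys that reuse the true edges.

Three questions remain open.

1. We have not closed the factor 2 in (1).
2. Algorithm 1 uses a fixed number of decoys and does not have the pairwise guarantee of Theorem 1: two users who agree in all $K$ colorings are in the same true community. An efficient version with $K$ of order $\log n$ would remove this weakness.
3. Our proofs rely on the inner graphs being random. Networks with many triangles would need decoys that imitate this local structure.
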